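\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bff}{\mathbf{f}}
\newcommand{\Real}{\mathbb{R}}
\newtheorem{prop}{Proposition}

\title{An Algebraic Proof of the Optimality of the\\ One-vs-Each Approximation to Softmax}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The one-vs-each approximation of Titsias replaces a softmax probability by a product of pairwise probabilities. Its main guarantee is that this product is a lower bound and that, for unrestricted scores, the exact maximum likelihood estimates also maximize the resulting approximate likelihood. The bound comes from an elementary product inequality, whereas the known proofs of optimality need a second tool, such as concavity or Gibbs' inequality. We show that the second tool can be dropped: the inequality that gives the bound also gives its optimality. The proof consists of one identity and a difference of squares, and it determines all the maximizers.
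\end{abstract}

\section{Introduction}

A softmax model turns real scores $\bff=(f_1,\ldots,f_K)$, with $K\geq 2$, into the class probabilities
\begin{equation}
p(y=k)=\frac{e^{f_k}}{\sum_{m=1}^K e^{f_m}}.
\label{eq:softmax}
\end{equation}
The denominator involves every class, which is costly when $K$ is large. To avoid it, \citet{titsias} introduced the \emph{one-vs-each bound}
\begin{equation}
p(y=k)\geq\prod_{m\neq k}\sigma(f_k-f_m),
\qquad
\sigma(f_k-f_m)=\frac{e^{f_k}}{e^{f_k}+e^{f_m}},
\label{eq:ove}
\end{equation}
whose logarithm is a sum that can be subsampled. His main theorem (Proposition 2 of that paper) concerns the case where the scores are free parameters. If class $k$ is observed $N_k$ times, then the maximum likelihood estimates $f_k=\log N_k+c$ remain globally optimal when each probability in the likelihood is replaced by its bound.

In this paper we prove that theorem from the inequality $1+\sum_i\alpha_i\leq\prod_i(1+\alpha_i)$ that underlies \eqref{eq:ove}. The idea is to divide each pairwise probability by its value at the claimed optimum. The quotient has the form $1+N_mu_{km}$ with $u_{mk}=-u_{km}$. The product inequality moves $N_m$ into the exponent, after which opposite comparisons carry the same exponent and combine into a power of $1-u_{km}^2$. This has three advantages. Firstly, the bound and its optimality rest on a single fact, whose proof takes one line. Secondly, the optimality argument is finite and algebraic, with no derivatives, concavity or limits. Thirdly, it shows at no extra cost that there are no other maximizers.

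As for related work, \citet{titsias} proves the theorem by checking stationarity and invoking concavity, and he remarks that each pairwise likelihood is also maximized separately. That remark, combined with Gibbs' inequality, is the simplest earlier proof we know. It is an instance of the standard argument for composite likelihoods and additive proper scoring rules; see \citet[Section 3.3]{dlp} and \citet[Section 3.7]{dm}. The interpretation of \eqref{eq:ove} as a composite likelihood is due to \citet{snell}. We keep the pairing of opposite comparisons from this line of work. The product inequality is the classical one of Bernoulli and Weierstrass. For $K=2$ the theorem is a form of the arithmetic--geometric mean (AM--GM) inequality, and it is well known that AM--GM can be deduced from Bernoulli's inequality \citep{maligranda}. Our contribution is only the direct argument in Eqs.~\eqref{eq:ratio} and \eqref{eq:chain}. None of the results cited here is assumed in our proofs.

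\section{One-vs-each bound and its optimality from one inequality}

We first recall the product inequality and the bound (Section \ref{sec:bound}), and then give the new proof of optimality (Section \ref{sec:opt}). Afterwards we compare it with the earlier proofs (Section \ref{sec:compare}) and apply it to Bouchard's bound (Section \ref{sec:bouchard}).

\subsection{The product inequality and the bound}
\label{sec:bound}

If $\alpha_1,\ldots,\alpha_n\geq-1$ are all non-negative or all non-positive, then
\begin{equation}
1+\sum_{i=1}^n\alpha_i\leq\prod_{i=1}^n(1+\alpha_i).
\label{eq:product}
\end{equation}
Indeed, with $s=\sum_{i<n}\alpha_i$, the product is at least $(1+s)(1+\alpha_n)$ by induction, and this is at least $1+s+\alpha_n$ because $s\alpha_n\geq0$. In particular, $1+nu\leq(1+u)^n$ for all $u\geq-1$ and all positive integers $n$.

Taking the $\alpha_i$ to be the numbers $e^{f_m-f_k}$, $m\neq k$, and inverting both sides gives \eqref{eq:ove}. This derivation and the following general form are those of \citet{titsias}, and are included for completeness.

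\begin{prop}
Let the event $A$ and the countably many events $B_i$ partition a probability space, with $P(A\cup B_i)>0$ for all $i$. Then $P(A)\geq\prod_iP(A\mid A\cup B_i)$.
\end{prop}

\begin{proof}
If $P(A)=0$, both sides vanish. Otherwise let $\alpha_i=P(B_i)/P(A)$. The two sides are the reciprocals of $1+\sum_i\alpha_i$ and $\prod_i(1+\alpha_i)$, so the claim is \eqref{eq:product}, with $n\to\infty$ if the family is infinite.
\end{proof}

\subsection{Optimality of the bound by a difference of squares}
\label{sec:opt}

Suppose that class $k$ occurs $N_k$ times among $N$ observations. The exact log likelihood and the lower bound on it given by \eqref{eq:ove} are
\begin{equation}
\mathcal{L}(\bff)=\log\prod_{k=1}^Kp(y=k)^{N_k},
\qquad
\mathcal{F}(\bff)=\log\prod_{k\neq m}\sigma(f_k-f_m)^{N_k},
\label{eq:objectives}
\end{equation}
where the second product runs over all ordered pairs $(k,m)$ of distinct classes. We take every $N_k\geq1$, as is implicit in writing $\log N_k$, and set $f_k^*=\log N_k$. The maximum likelihood estimates are the familiar $f_k=f_k^*+c$. Appendix \ref{app:exact} rederives them and also treats empty classes; the proof below does not depend on it.

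\begin{prop}[Main theorem]
\label{prop:main}
For every $\bff\in\Real^K$ we have $\mathcal{F}(\bff)\leq\mathcal{F}(\bff^*)$. Equality holds if and only if $f_k=\log N_k+c$, $k=1,\ldots,K$, for some $c\in\Real$.
\end{prop}

\begin{proof}
Write $e^{f_k}=N_kt_k$, so that $t_k>0$. Then
\begin{equation}
0<\frac{\sigma(f_k-f_m)}{\sigma(f_k^*-f_m^*)}
=\frac{(N_k+N_m)\,t_k}{N_kt_k+N_mt_m}
=1+N_mu_{km},
\quad\text{where}\quad
u_{km}=\frac{t_k-t_m}{N_kt_k+N_mt_m}.
\label{eq:ratio}
\end{equation}
Here $u_{mk}=-u_{km}$, and $|u_{km}|<1$ because $N_k,N_m\geq1$. Hence, by \eqref{eq:product},
\begin{equation}
\frac{e^{\mathcal{F}(\bff)}}{e^{\mathcal{F}(\bff^*)}}
=\prod_{k\neq m}(1+N_mu_{km})^{N_k}
\leq\prod_{k\neq m}(1+u_{km})^{N_kN_m}
=\prod_{k<m}(1-u_{km}^2)^{N_kN_m}
\leq1.
\label{eq:chain}
\end{equation}
If all the $t_k$ are equal, that is, if $f_k=\log N_k+c$, then every factor is $1$. Otherwise some $u_{km}\neq0$ and the last inequality is strict.
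\end{proof}

\noindent{\bf Remark.} For $K=2$ the proposition says that, for positive integers $a,b$ and positive reals $x,z$,
\begin{equation}
\frac{x^az^b}{(x+z)^{a+b}}\leq\frac{a^ab^b}{(a+b)^{a+b}},
\qquad\text{with equality if and only if }\ \frac{x}{z}=\frac{a}{b}.
\label{eq:two}
\end{equation}

\subsection{Comparison with the earlier proofs}
\label{sec:compare}

The proof of \citet{titsias} differentiates $\mathcal{F}$ and verifies a system of $K$ non-linear equations. It then uses two further facts: that $\mathcal{F}$ is concave, which is stated there without proof, and that a stationary point of a concave function is a global maximum. None of these steps is needed above.

The pairwise proof splits $e^{\mathcal{F}}$ into two-class likelihoods and applies \eqref{eq:two} to each. Since \eqref{eq:two} is itself the theorem for $K=2$, a self-contained version must prove it. This is usually done by differentiation, by Jensen's inequality, by a separate proof of AM--GM, or by $\log(1+x)\leq x$ as in P\'olya's proof of AM--GM \citep[Chapter 2]{steele}. The last option is the shortest. In our notation it gives $\mathcal{F}(\bff)-\mathcal{F}(\bff^*)\leq\sum_{k\neq m}N_kN_mu_{km}=0$, and it also allows non-integer weights in place of the counts, which the theorem does not require.

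If the logarithmic inequality is taken for granted, that proof is about as long as ours. The saving lies in what has to be established first. The logarithmic inequality is an additional, analytic lemma, while \eqref{eq:chain} uses only the one-line induction already needed for the bound. Read as a statement about $e^{\mathcal{F}}$ in the variables $e^{f_k}$, our proof involves nothing but the four arithmetic operations and comparisons, and it is valid in any ordered field.

\subsection{Application to Bouchard's bound}
\label{sec:bouchard}

The remaining theoretical result of \citet{titsias} follows from the same inequality. For $\alpha\in\Real$, Eq.~\eqref{eq:product} gives $\sum_me^{f_m-\alpha}\leq\prod_m(1+e^{f_m-\alpha})$, and thus the bound of \citet{bouchard},
\begin{equation}
\mathcal{L}(\bff)\geq\mathcal{B}(\bff,\alpha)
=\log\prod_{k=1}^K\left[\frac{e^{f_k-\alpha}}{\prod_{m=1}^K(1+e^{f_m-\alpha})}\right]^{N_k}.
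\label{eq:bouchard}
\end{equation}

\begin{prop}
\label{prop:bouchard}
The global maximizers of $\mathcal{B}$ are exactly the pairs $(\bff,\alpha)$ with
\[
f_k=\alpha+\log\frac{N_k}{N-N_k},\qquad k=1,\ldots,K.
\]
For $K=2$ this means $\alpha=(f_1+f_2)/2$ and $f_k=2\log N_k+c$.
\end{prop}

The case $K=2$ is Proposition 3 of \citet{titsias}. Appendix \ref{app:bouchard} deduces the statement from \eqref{eq:two}.

\section{Discussion}

The validity of the one-vs-each bound and its optimality are two uses of the same product inequality. The first turns a sum over competing classes into a product. The second does the same for a sum over the $N_m$ observations of one competing class. Any two observations with different labels $k$ and $m$ then contribute the factor $(1+u_{km})(1-u_{km})\leq1$, and all these factors equal one exactly at the maximum likelihood estimates.

Like the original theorem, the result concerns unrestricted scores. When the scores are tied together by a parametric model, the point $\bff^*$ may be unattainable, and the maximizers of the two objectives can differ.

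\appendix

\section{The exact likelihood and empty classes}
\label{app:exact}

The maximizers of $\mathcal{L}$ can also be found without calculus. Put $x_k=e^{f_k}$, $S_k=x_1+\cdots+x_k$ and $M_k=N_1+\cdots+N_k$. Telescoping gives the usual stick-breaking factorization
\[
e^{\mathcal{L}(\bff)}
=\frac{\prod_{k=1}^Kx_k^{N_k}}{S_K^{N}}
=\prod_{k=2}^K\frac{S_{k-1}^{M_{k-1}}\,x_k^{N_k}}{(S_{k-1}+x_k)^{M_{k-1}+N_k}}.
\]
By \eqref{eq:two}, the factor with index $k$ is largest exactly when $x_k/N_k=S_{k-1}/M_{k-1}$. By induction on $k$, these conditions hold simultaneously if and only if all the ratios $x_k/N_k$ are equal. So the maximizers of $\mathcal{L}$ are $f_k=\log N_k+c$, the same as those of $\mathcal{F}$.

Now let $N\geq1$ and suppose that some counts are zero. Let $O=\{k:N_k\geq1\}$, and let $\mathcal{F}_O$ and $\mathcal{L}_O$ be the objectives \eqref{eq:objectives} for the classes in $O$ alone; both are zero if $|O|=1$. Then
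\[
\mathcal{F}=\mathcal{F}_O+\sum_{k\in O}\sum_{m\notin O}N_k\log\sigma(f_k-f_m),
\qquad
\mathcal{L}=\mathcal{L}_O+N\log\frac{\sum_{k\in O}e^{f_k}}{\sum_{k=1}^Ke^{f_k}}.
\]
In each formula the last term is negative, and it tends to zero when the scores outside $O$ tend to $-\infty$ with the others fixed. So neither objective has a finite maximizer, and both approach their suprema by taking $f_k=\log N_k+c$ on $O$ and $f_m\to-\infty$ elsewhere. The estimates $f_k=\log N_k+c$ are therefore still optimal for both, under the convention $\log0=-\infty$.

\section{Proof of Proposition \ref{prop:bouchard}}
\label{app:bouchard}

\begin{proof}
Put $z_k=e^{f_k-\alpha}$. These variables range independently over the positive reals, and \eqref{eq:bouchard} becomes the familiar one-vs-rest likelihood
\[
e^{\mathcal{B}(\bff,\alpha)}=\prod_{k=1}^K\frac{z_k^{N_k}}{(z_k+1)^N}.
\]
Apply \eqref{eq:two} with $(x,z)=(z_k,1)$ and $(a,b)=(N_k,N-N_k)$. The factor with index $k$ is largest exactly when $z_k=N_k/(N-N_k)$, which is the first claim. For $K=2$ the conditions read $f_1-\alpha=\log(N_1/N_2)=\alpha-f_2$. They are equivalent to $\alpha=(f_1+f_2)/2$ together with $f_1-f_2=2\log N_1-2\log N_2$, which is the second claim.
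\end{proof}

\end{document}
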